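# On the acceleration and the convergence of a safeguarded "FISTA" for nonconvex semi-algebraic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization on $\mathbb R^d$ of a sum $F=f+g$, bounded from below, where $f$ has a Lipschitz gradient, $g$ is proper and l.s.c., and both are semi-algebraic (or globally subanalytic). Neither function is assumed to be convex. We show that a version of FISTA with a line search and nested restarts improves quadratically on the guarantees of the Forward-Backward method. It finds an $\varepsilon$-stationary point in $O(1/\varepsilon)$ steps instead of $O(1/\varepsilon^2)$. When its iterates are bounded they converge to a critical point, and the sublinear Łojasiewicz rates are squared. In particular the energy approaches its limit as $o(1/n^2)$.

Each step costs a polylogarithmic number of gradient and proximal evaluations. One parameter must exceed a non-explicit threshold, which depends on the dimension and on the algebraic form of the problem, but not on its coefficients. For the asymptotic rates it is enough to let this parameter grow, at the price of a logarithmic factor.

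## Introduction

Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, and let $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper and l.s.c., with a computable proximal map. We are interested in the problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\qquad \inf F>-\infty. \tag{1}$$

When $f$ and $g$ are convex and a minimizer exists, the FISTA algorithm of Beck and Teboulle [6] improves the rate $O(1/n)$ of the Forward-Backward (FB) method to $O(1/n^2)$. Chambolle and Dossal [12] showed that a small change in its parameters also makes the iterates converge. The rate is then $o(1/n^2)$ [4]. Convergence for the original parameters was obtained recently [8, 18].

Many imaging models use nonconvex penalties or constraints, and these are usually semi-algebraic. Bounded FB sequences then converge to a critical point [3], at a rate governed by the Łojasiewicz exponent $\theta<1$ of $F$ [2, 15]. Inertial methods are known to converge in this setting too [21, 23], but the general rates proved for them are those of FB. This paper shows that one can have both the acceleration and the convergence of the iterates.

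The guarantees of FB come from one inequality. In $n$ steps it meets a point $w$ and a subgradient $\xi\in\partial F(w)$ such that the energy has decreased by at least $c\,n\|\xi\|^2/L$. Our main result, Theorem 2, replaces $n$ by $n^2$ for a modified FISTA and semi-algebraic $f$ and $g$. With $\Delta_0=F(x_0)-\inf F$, it gives the following orders.

| | FB | this paper |
|---|---|---|
| steps to reach $\Vert\xi\Vert\le\varepsilon$ | $L\Delta_0/\varepsilon^2$ | $\sqrt{L\Delta_0}/\varepsilon$ |
| energy (bounded iterates, $\theta>1/2$) | $n^{-1/(2\theta-1)}$ | $n^{-2/(2\theta-1)}$ |
| distance to the limit (same assumptions) | $n^{-(1-\theta)/(2\theta-1)}$ | $n^{-2(1-\theta)/(2\theta-1)}$ |
| steps to halve the gap, Polyak–Łojasiewicz constant $\mu$ | $L/\mu$ | $\sqrt{L/\mu}$ |

In the last column a step costs $O(\log^2 n)$ evaluations, and the constants depend on the dimension and on the algebraic form of $f$ and $g$.

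For convex problems with Hölderian growth, the squared rate of the energy is proved in [5]. Without convexity, acceleration is known under quasar-convexity [16, 17], and locally for sufficiently smooth Polyak–Łojasiewicz functions [19]. For smooth $F$ with Lipschitz second or third derivatives, the exponent $2$ of $1/\varepsilon$ can be lowered to $7/4$ or $5/3$ [10].

Bounds like ours cannot follow from smoothness and a Łojasiewicz inequality alone. In unrestricted dimension, $\varepsilon^{-2}$ gradients are needed in general, and deterministic methods need $\varepsilon^{-8/5}$ whatever the order of smoothness [11]. The factor $L/\mu$ is also necessary [28]. We therefore use another consequence of semi-algebraicity: away from a bounded number of values, level sets can be moved by uniformly Lipschitz vector fields. We deduce it from the Lipschitz stratifications of Mostowski and Parusiński [22, 26].

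Several ingredients come from elsewhere. Pairing a velocity with a vector field is the virial argument, used by Palamodov [24] for the instability of equilibria (see [9, 29] for later work on that problem). It is also close to the regret analysis of momentum in [13]. The bisection on the inertial step is in the spirit of [17]. The nested quadratic terms are related to [1, 25]. Lipschitz stratifications were applied to subgradient sequences in [20].

Section 1 fixes the notation and defines the safeguarded iteration. Section 2 proves a nonconvex substitute for the estimate of Beck and Teboulle. Section 3 contains the accelerated descent inequality and the convergence of the iterates. Section 4 gives examples.

## 1 Notation and definitions

We use the step size $1$. A pair $(f,g)$ is *admissible* if it is as in (1) with $L\le 1/2$. Dividing $F$ by $4L$ reduces (1) to the case $L\le1/4$, which leaves room for adding quadratic terms to $f$. The symbol $\partial$ denotes the Fréchet subdifferential.

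For an admissible pair, $\varphi=\frac12\|\cdot\|^2-f$ is $\frac12$-strongly convex. Its gradient
$$S(y)=y-\nabla f(y)$$
is a $\frac32$-Lipschitz bijection, whose inverse $\nabla\varphi^*$ is $2$-Lipschitz. Since $g+\frac12\|\cdot\|^2=F+\varphi$, the set
$$\mathrm{Prox}_g(s)=\arg\min_x\ g(x)+\tfrac12\|x-s\|^2$$
is nonempty. We fix any selection $T(y)\in\mathrm{Prox}_g(S(y))$ and put $G(y)=y-T(y)$.

The forward-backward envelope [27] is the computable quantity
$$\Phi(y)=f(y)-\langle\nabla f(y),G(y)\rangle+\tfrac12\|G(y)\|^2+g(T(y)).$$
It can be written $\Phi=\Psi\circ S$, where
$$\Psi(s)=\varphi^*(s)+\min_x\big(F(x)+\varphi(x)-\langle s,x\rangle\big). \tag{2}$$
The minimum in (2) is a finite concave function of $s$, so $\Psi$ is locally Lipschitz. A vector $\zeta$ is a *supergradient* of a function $\psi$ at $x$ if $\psi(x')\le\psi(x)+\langle\zeta,x'-x\rangle+o(\|x'-x\|)$.

**The safeguarded iteration.** With inertial coefficients $\alpha_n$, FISTA reads
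$$y_n=x_n+v_n,\qquad x_{n+1}=T(y_n),\qquad v_{n+1}=\alpha_{n+1}\big(v_n-G(y_n)\big).$$
We take $\alpha_n=1$, leave the damping to restarts, and change the choice of $y_n$.

A *run of $N$ steps* starts from $x_0\in\operatorname{dom}g$ and $v_0=0$. With $I=\lceil\log_2(9N)\rceil$, step $n$ is the following.

1. For $\sigma\in[0,1]$, let $y_n(\sigma)$ be the result of $2I+1$ iterations of the map $y\mapsto S(x_n)+\sigma v_n+\nabla f(y)$, started at $x_n$. Thus $y_n(0)=x_n$.
2. Put $\beta_n=\max\{0,\Phi(x_n)-\Phi(y_n(1))\}$ and $\chi(\sigma)=\Phi(y_n(\sigma))+\beta_n\sigma$. Starting from $[\sigma,\sigma']=[0,1]$, repeat $I$ times: replace $\sigma'$ by the midpoint if the value of $\chi$ there is at least $\chi(\sigma)$, and replace $\sigma$ by the midpoint otherwise. Set $y_n=y_n(\sigma)$.
3. Let $x_{n+1}$ be whichever of $T(y_n)$ and $T(y_n(1))$ has the smaller value of $F$. Set $v_{n+1}=v_n-G(y_n)$.

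The first of the iterations in item 1 gives the usual point $x_n+\sigma v_n$. A step uses $O(\log N)$ evaluations of $f$, $g$ and $\mathrm{Prox}_g$, and $O(\log^2N)$ evaluations of $\nabla f$.

**Tame families.** We say *tame* for globally subanalytic. Semi-algebraic sets and bounded subanalytic sets are tame. A family of functions $(\psi_\pi)_{\pi\in\Pi}$ is tame if $\Pi$ and $\{(\pi,x,\psi_\pi(x)):\psi_\pi(x)<\infty\}$ are tame sets. A family of pairs is tame if both of its components are.

A single tame pair is such a family. So is the collection of all admissible pairs on $\mathbb R^d$ whose graphs are described by at most $r$ polynomials of degree at most $r$, the coefficients being the parameters.

We use the following standard facts [14].

- Sets defined from tame sets by first-order formulas are tame, and tame maps do not increase dimension.
- A tame set is a finite union of sets in tame bijection with open cubes.
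- For a nonempty tame set $A$, one has $\dim(\overline A\setminus A)<\dim A$.
- If $A\subset\mathbb R^p\times\mathbb R^r$ is tame and $\dim A<p+j$, its fibers have dimension less than $j$ outside a tame subset of $\mathbb R^p$ of dimension less than $p$. The cardinalities of the finite fibers are bounded.
- A tame function on an open set is $C^1$ outside a closed tame set of smaller dimension.

We also use the nonsmooth Łojasiewicz inequality [7]. If $F$ is tame and l.s.c., $B$ is bounded and $F_\infty\in\mathbb R$, there are $\theta\in(1/2,1)$ and $\kappa,\eta>0$ such that
$$\|\xi\|\ge\kappa\,(F(w)-F_\infty)^\theta\quad\text{whenever } w\in B,\ \ 0<F(w)-F_\infty<\eta,\ \ \xi\in\partial F(w). \tag{3}$$
We call $\theta$ an *exponent at $\bar x$* if (3) holds for some neighborhood $B$ of $\bar x$, with $F_\infty=F(\bar x)$.

## 2 Some results on the safeguarded method

The estimate of [6] compares the energy with $\min F$, with an error of order $R^2/N^2$. Without convexity, $\min F$ can be replaced by the nearest of a bounded number of values.

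**Theorem 1.** *Let $\mathcal F$ be a tame family of admissible pairs. There are an integer $m$ and a constant $K\ge1$ with the following property. For each $(f,g)\in\mathcal F$ and each closed ball of radius $R>0$, there is a nonempty set $\Sigma\subset\mathbb R$ of at most $m$ points such that every run whose points $y_0,\dots,y_{N-1}$ lie in this ball satisfies*
$$\operatorname{dist}(F(x_0),\Sigma)\le K\Big(F(x_0)-F(x_N)+\frac{R^2}{N^2}\Big). \tag{4}$$

The energy does not increase along a run (Lemma 2 below). Plain restarts therefore already give the classical rate.

**Corollary 1.** *Let $(f,g)$ be tame and admissible, with $F$ coercive. Perform successive runs of $\lceil q^k\rceil$ steps, $k=0,1,\dots$, each starting at the last iterate of the previous one. If $q>1$ is close enough to $1$, the energy after $n$ steps exceeds its limit by $O(1/n^2)$.*

*Proof.* By Lemma 2 all the points $y_n$ lie in one ball. Let $c_k$ be the energy at the start of run $k$, with limit $c_\infty$. By (4), $c_\infty\in\Sigma$, so $\operatorname{dist}(c_k,\Sigma)=c_k-c_\infty$ for large $k$. Then (4) becomes
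$$c_{k+1}-c_\infty\le(1-1/K)(c_k-c_\infty)+R^2q^{-2k}.$$
If $q^2(1-1/K)<1$, this gives $c_k-c_\infty=O(q^{-2k})$. The runs up to the $k$-th use $O(q^k)$ steps. ∎

The proof of Theorem 1 needs three lemmas. The first two do not use tameness.

**Lemma 1.** *For an admissible pair and all $x,y,s\in\mathbb R^d$,*
$$F(T(y))+\tfrac14\|G(y)\|^2\le\Phi(y)\le F(x)+\tfrac34\|x-y\|^2, \tag{5}$$
$$\Psi(s)\le\Psi(S(y))+\langle G(y),s-S(y)\rangle+\|s-S(y)\|^2. \tag{6}$$

*Proof.* Let $D(x,y)=\varphi(x)-\varphi(y)-\langle S(y),x-y\rangle$. It lies between $\frac14\|x-y\|^2$ and $\frac34\|x-y\|^2$. By (2), $\Phi(y)$ is the minimum of $F+D(\cdot,y)$, attained at $T(y)$. This gives (5).

Using $x=T(y)$ in the minimum that defines $\Psi(s)$, we get
$$\Psi(s)-\Psi(S(y))\le\varphi^*(s)-\varphi^*(S(y))-\langle T(y),s-S(y)\rangle.$$
Since $\nabla\varphi^*$ is $2$-Lipschitz and $\nabla\varphi^*(S(y))=y$, (6) follows. ∎

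The purpose of the safeguard is to bound the velocity by the decrease of the energy.

**Lemma 2.** *Consider a run of $N$ steps for an admissible pair, and put $H=F(x_0)-F(x_N)$. For all indices of the run,*
$$F(x_{n+1})\le\Phi(y_n)\le F(x_n), \tag{7}$$
$$\|v_n\|\le6\sqrt H,\qquad\|y_n-x_n\|\le12\sqrt H,\qquad\|y_{n+1}-y_n\|\le57\sqrt H. \tag{8}$$

*Proof.* Put $\rho=2^{-I}\le1/(9N)$, $G_n=G(y_n)$ and $\Delta_n=F(x_n)-F(x_{n+1})$. The map in item 1 is a $\frac12$-contraction, and its first increment is $\sigma v_n$. Hence, for all $\sigma\in[0,1]$,
$$\|y_n(\sigma)-x_n\|\le2\|v_n\|,\qquad\|S(y_n(\sigma))-S(x_n)-\sigma v_n\|\le\tfrac12\rho^2\|v_n\|. \tag{9}$$

The choice of $\beta_n$ ensures $\chi(0)\le\chi(1)$. The bisection preserves the inequalities $\chi(\sigma)\le\chi(0)$ and $\chi(\sigma)\le\chi(\sigma')$. The first one gives $\Phi(y_n)\le\Phi(x_n)\le F(x_n)$. Applying (5) at $y_n$ and at $y_n(1)$, we obtain (7) and
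$$\|G_n\|^2\le4\Delta_n,\qquad\beta_n\le\Delta_n.$$

At the end of the bisection $\sigma'-\sigma=\rho$. By (9), the vector $e=S(y_n(\sigma'))-S(y_n)$ satisfies $\|e-\rho v_n\|\le\rho^2\|v_n\|$. From $\chi(\sigma)\le\chi(\sigma')$ and (6),
$$-\rho\beta_n\le\langle G_n,e\rangle+\|e\|^2\le\rho\langle G_n,v_n\rangle+\rho^2\|G_n\|\|v_n\|+4\rho^2\|v_n\|^2.$$
Consequently
$$\|v_{n+1}\|^2\le(1+9\rho)\|v_n\|^2+2\beta_n+(1+\rho)\|G_n\|^2\le(1+1/N)\|v_n\|^2+10\Delta_n.$$
As $v_0=0$ and $(1+1/N)^N<3$, we find $\|v_n\|^2\le30H$. With (9), this proves the first two bounds in (8).

Finally, $x_{n+1}=T(y)$ for a point $y$ with $\|y-x_n\|\le12\sqrt H$. By (5),
$$\|x_{n+1}-y\|^2\le4\Delta_n+3\|y-x_n\|^2\le436H.$$
Thus $\|x_{n+1}-x_n\|\le33\sqrt H$, and the last bound follows. ∎

The third lemma is geometric. It relies on the existence of Lipschitz stratifications, together with their characterization by the extension of vector fields.

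**Theorem A** (Parusiński [26, Section 1]). *Let $Y\subset\mathbb R^n$ be a nonempty compact subanalytic set, and let finitely many subanalytic subsets of $Y$ be given. There are closed subanalytic sets $\emptyset\ne Y^0\subset Y^1\subset\dots\subset Y^n=Y$ and a constant $C_0$ with the following properties.*

*(a) The set $Y^0$ is finite, and $Y^j\setminus Y^{j-1}$ is empty or a smooth manifold of dimension $j$. The connected components of these sets are called strata. Each given subset is a union of strata.*

*(b) Let $j\ge1$, and let $Z$ be compact with $Y^{j-1}\subset Z\subset Y^j$. Every $\ell$-Lipschitz vector field on $Z$ which is tangent to the strata extends to a $C_0\ell$-Lipschitz vector field on $Y$ which is tangent to the strata.*

In [26] the extension goes from one skeleton to the next, and its constant also involves a bound for the field on the smallest skeleton. The form above follows by iteration, after requiring one point to be a stratum, so that this bound is zero.

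**Lemma 3.** *Let $(\psi_\pi)_{\pi\in\Pi}$ be a tame family of locally Lipschitz functions on $\mathbb R^d$. There are an integer $m$ and $C\ge1$ with the following property. For each $\pi$ and each closed ball $B$ of radius $r>0$, there is a nonempty set $\Sigma\subset\mathbb R$ of at most $m$ points such that, for every $c\in\mathbb R$, some $C$-Lipschitz field $X:B\to\mathbb R^d$ satisfies $\|X\|\le Cr$ and*
$$\langle\zeta,X(x)\rangle\ge\operatorname{dist}(c,\Sigma)-C\,|\psi_\pi(x)-c| \tag{10}$$
*for every interior point $x$ of $B$ and every supergradient $\zeta$ of $\psi_\pi$ at $x$.*

*Proof.* We place all the graphs in a very thin neighborhood of the space of parameters and levels. A motion of the level is then extended by Theorem A.

*Reductions.* Let $z$ be the center of $B$ and $\ell$ the Lipschitz constant of $\psi_\pi$ on $B$. Replace $\psi_\pi$ by
$$x\mapsto\frac{\psi_\pi(z+rx)-\psi_\pi(z)}{r(1+\ell)},$$
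and include $(z,r)$ among the parameters. The new family is tame, and the statement is invariant under this change. So we may assume that $B$ is the unit ball, and that $\psi(\pi,x)=\psi_\pi(x)$ is $1$-Lipschitz in $x\in B$ with $|\psi|\le1$.

It suffices to prove (10) with $\zeta=\nabla\psi_\pi(x)$ for almost every $x$. Indeed, fix an interior point $x$, put $e=X(x)$, and let $b$ be smaller than the right side of (10). By continuity of $X$ and $\psi_\pi$, we then have $\langle\nabla\psi_\pi,e\rangle\ge b$ almost everywhere near $x$. Hence $\psi_\pi(x+te)-\psi_\pi(x)\ge bt$ for small $t>0$, and $\langle\zeta,e\rangle\ge b$ for every supergradient $\zeta$.

Finally, we decompose $\Pi$ and use induction on its dimension. It is then enough to treat $\Pi=(0,1)^p$, and we may discard a tame set of parameters of dimension less than $p$. In particular we may restrict attention to those $\pi$ such that, for almost every $x$, the function $\psi$ is differentiable at $(\pi,x)$ with respect to both variables.

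*The stratification.* We use coordinates $(\pi,\delta,t,y,u)$ in $\mathbb R^p\times\mathbb R\times\mathbb R\times\mathbb R^d\times\mathbb R$. For $\pi\in\Pi$, $0<\delta<1$, $|c|<1$ and $x\in B$, put
$$J(\pi,\delta,c,x)=\big(\pi,\ \delta,\ \delta c,\ \delta^2x,\ \delta^2(\psi(\pi,x)-c)\big).$$
The image $\Gamma$ of $J$ is a tame subset of the cube $Y=[-2,2]^{p+d+3}$. Apply Theorem A to $Y$ and its subsets
$$\Gamma,\qquad Q=Y\cap\{u=0\},\qquad P=Y\cap\{y=0,\ u=0\}.$$
Note that $\dim P=p+2$.

*The set $\Sigma$.* The tame set
$$A=\{(\pi,\delta,t/\delta):(\pi,\delta,t,y,u)\in Y^{p+1},\ \delta>0\}$$
has dimension at most $p+1$. Since $\overline A\cap\{\delta=0\}\subset\overline A\setminus A$, the set $\overline A\cap\{\delta=0\}$ has dimension at most $p$. After discarding a set of parameters of dimension less than $p$, the sets
$$\Sigma_\pi=\{c:(\pi,0,c)\in\overline A\}\cup\{-1,1\}$$
therefore have at most $m$ points, with $m$ independent of $\pi$.

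Fix such a $\pi$ and a level $c$, and put $h=\operatorname{dist}(c,\Sigma_\pi)$. If $h=0$ or $|c|\ge1$, the field $X=0$ satisfies (10). So assume $|c|<1$ and $0<h\le1$.

*The field.* Let $q=(\pi,\delta,\delta c,0,0)\in P$. We claim that, for small $\delta$,
$$\operatorname{dist}(q,Y^{p+1})\ge\delta h/8. \tag{11}$$
A point $(\pi',\delta',t',y',u')$ of $Y^{p+1}$ closer to $q$ would satisfy
$$\|\pi'-\pi\|\le\delta,\qquad\delta/2\le\delta'\le2\delta,\qquad|t'/\delta'-c|\le h/2.$$
If such points existed for a sequence $\delta\to0$, a limit would give an element of $\Sigma_\pi$ within $h/2$ of $c$. This proves (11).

The stratum of $q$ is contained in $P$, and by (11) it has dimension at least $p+2$. It is thus an open piece of $P$, and $\partial_t$ is tangent to it. The field equal to $\delta h\,\partial_t$ at $q$ and to $0$ on $Y^{p+1}$ is $8$-Lipschitz. By Theorem A it extends to an $8C_0$-Lipschitz field
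$$W=(W_\pi,W_\delta,W_t,W_y,W_u)$$
on $Y$, tangent to the strata.

The point $J=J(\pi,\delta,c,x)$ lies within $3\delta^2$ of $q$, and is a $2\delta^2$-Lipschitz function of $x$. Put $C=\max\{1,24C_0\}$. The fields
$$X_\delta(x)=\delta^{-2}\,W_y\big(J(\pi,\delta,c,x)\big)$$
are then $C$-Lipschitz and bounded by $C$. Along a sequence $\delta\to0$ they converge uniformly to a field $X$ with the same bounds. Moreover, at the point $J$,
$$W_\pi=O(\delta^2),\quad W_\delta=O(\delta^2),\quad W_t=\delta h+O(\delta^2),\quad|W_u|\le C\delta^2|\psi(\pi,x)-c|. \tag{12}$$
The last bound holds because $Q$ is a union of strata, so that $W_u$ vanishes on $Q$.

*The inequality.* Let $x$ be an interior point such that $\psi$ is differentiable at $(\pi,x)$. Since $\Gamma$ is a union of strata, some $C^1$ curve in $\Gamma$ passes through $J$ with velocity $W(J)$. On $\Gamma$ we have the identity
$$\psi(\pi,y/\delta^2)-t/\delta=u/\delta^2.$$
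Differentiating it along the curve gives
$$\langle\nabla_\pi\psi,W_\pi\rangle+\Big\langle\nabla_x\psi,\ X_\delta(x)-\frac{2W_\delta}{\delta}x\Big\rangle-\frac{W_t-cW_\delta}{\delta}=\frac{W_u}{\delta^2}-\frac{2W_\delta}{\delta}(\psi-c).$$
The function $\psi$ and its derivatives are evaluated at $(\pi,x)$, which does not depend on $\delta$. Letting $\delta\to0$ and using (12), we obtain
$$|\langle\nabla\psi_\pi(x),X(x)\rangle-h|\le C\,|\psi_\pi(x)-c|.$$
This holds for almost every $x$, which proves the lemma. ∎

*Proof of Theorem 1.* By (2), the functions $\Psi$ associated with the pairs of $\mathcal F$ form a tame family of locally Lipschitz functions. Let $m$ and $C$ be given by Lemma 3 for this family.

Let $z$ be the center of the given ball. The points $s_n=S(y_n)$ are interior to the ball of center $S(z)$ and radius $2R$. We take for $\Sigma$ the set attached to $\Psi$ and to this second ball. Let $X$ be the field for the level $c=F(x_0)$, and put $h=\operatorname{dist}(c,\Sigma)$ and $H=F(x_0)-F(x_N)$.

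By (6), $G(y_n)=v_n-v_{n+1}$ is a supergradient of $\Psi$ at $s_n$. By (7), $|\Psi(s_n)-c|\le H$. Summing (10), and then summing by parts, we find
$$N(h-CH)\le\sum_{n=0}^{N-1}\langle v_n-v_{n+1},X(s_n)\rangle=-\langle v_N,X(s_{N-1})\rangle+\sum_{n=1}^{N-1}\langle v_n,X(s_n)-X(s_{n-1})\rangle.$$
By (8), $\|v_n\|\le6\sqrt H$ and $\|s_n-s_{n-1}\|\le86\sqrt H$. The right side is therefore at most $12CR\sqrt H+516\,CNH$, and
$$h\le517\,CH+12\,C\sqrt H\,\frac RN\le523\,C\Big(H+\frac{R^2}{N^2}\Big).$$
This is (4). ∎

## 3 Acceleration and convergence of the iterates

Estimate (4) guarantees no progress when the energy is close to $\Sigma$, and the elements of $\Sigma$ need not be critical values. To cross them, we alternate long runs with shorter ones.

Fix an integer $a\ge2$. The procedure $\mathcal A(f,x,M)$ takes a smooth part $f$, a point $x\in\operatorname{dom}g$ and a scale $M>0$. It returns a triple $(x^+,w,\xi)$. The function $g$ never changes.

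- If $M\le4$, return $x^+=w=T(x)$ and $\xi=S(x)-S(w)$. This counts as one step.
- If $M>4$, put $\tilde f=f+\frac1{2M^2}\|\cdot-x\|^2$ and $z_0=x$. For $i=0,\dots,a-1$:
  1. Perform a run of $\lceil aM\rceil$ steps for $(\tilde f,g)$ from $z_i$, and call $z_i'$ its last iterate.
  2. Compute $(z_{i+1},w_i,\tilde\xi_i)=\mathcal A\big(\tilde f,z_i',M/(2a)\big)$, and put $\xi_i=\tilde\xi_i-(w_i-x)/M^2$.

  The iterates $x_n$ of these $a$ runs, the $z_i$ and the $w_i$ are the *recorded points*. Return as $x^+$ a recorded point with the smallest value of $F=f+g$, and as $(w,\xi)$ a pair $(w_i,\xi_i)$ with the smallest $\|\xi_i\|$.

The procedure does not use any algebraic description of $f$ or $g$. Here is the main result.

**Theorem 2.** *Let $\mathcal F$ be a tame family of admissible pairs with $L\le1/4$. There is $a_0$, depending only on $\mathcal F$, such that the following holds for all $a\ge a_0$, $(f,g)\in\mathcal F$, $x\in\operatorname{dom}g$ and $M\ge1$. The call $\mathcal A(f,x,M)$ uses at most $4a^2M$ steps and, with $\Delta=F(x)-F(x^+)$:*

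*(i) $F(x^+)\le F(w)\le F(x)$ and $w\in\mathrm{Prox}_g(w-\nabla f(w)+\xi)$, so that $\xi\in\partial F(w)$;*

*(ii) $M^2\|\xi\|^2\le144\,\Delta$;*

*(iii) $x^+$, $w$ and the iterates $x_n$ of all runs, at all depths, lie within $(2M+2)\sqrt\Delta$ of $x$.*

Returning to a general Lipschitz constant, we obtain two complexity bounds.

**Corollary 2.** *Let $f,g,L$ be as in (1), with $(f/4L,\,g/4L)\in\mathcal F$. Let $a\ge a_0$ and $x\in\operatorname{dom}g$, and put $\Delta_0=F(x)-\inf F$.*

*(i) For every $\varepsilon>0$, one call finds $w$ and $\xi\in\partial F(w)$ with $\|\xi\|\le\varepsilon$, in at most $4a^2\max\{1,24\sqrt{L\Delta_0}/\varepsilon\}$ steps.*

*(ii) Suppose that $\|\xi\|^2\ge2\mu(F(w)-\inf F)$ whenever $F(w)\le F(x)$ and $\xi\in\partial F(w)$, where $0<\mu\le L$. Then one call halves $F-\inf F$, in at most $96a^2\sqrt{L/\mu}$ steps.*

*Proof.* Apply Theorem 2 to $F/4L$. In the original units its inequality (ii) reads $M^2\|\xi\|^2\le576L\Delta$, and $\Delta\le\Delta_0$. For the first claim take $M=\max\{1,24\sqrt{L\Delta_0}/\varepsilon\}$. For the second take $M=24\sqrt{L/\mu}$, which gives $2\mu(F(x^+)-\inf F)\le\|\xi\|^2\le\mu\Delta_0$. ∎

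Doubling the scale gives a method which needs neither $\varepsilon$ nor the Łojasiewicz exponent.

**Theorem 3.** *Let $(f,g)$ be tame and admissible with $L\le1/4$. Let $a_k\ge2$ be integers such that $a_k\ge a_0$ for large $k$. From $x^0\in\operatorname{dom}g$, define*
$$(x^{k+1},w^k,\xi^k)=\mathcal A(f,x^k,2^k),\qquad\text{with } a=a_k.$$
*Assume that $(x^k)$ and $(w^k)$ are bounded, as is the case when $F$ is coercive. Then $(x^k)$, together with the iterates of all runs, converges to a point $x^\infty\in\mathrm{Prox}_g(x^\infty-\nabla f(x^\infty))$. In particular $0\in\partial F(x^\infty)$. For every exponent $\theta\in(1/2,1)$ at $x^\infty$,*
$$F(x^k)-F(x^\infty)=O\big(2^{-\frac{2k}{2\theta-1}}\big),\qquad\|x^k-x^\infty\|=O\big(2^{-\frac{2k(1-\theta)}{2\theta-1}}\big). \tag{13}$$

We make three comments before the proofs.

1. If $a_k=a\ge a_0$ is constant, computing $x^k$ takes $n=O(2^k)$ steps. Then (13) gives the rates announced in the introduction.

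2. The choice $a_k=k+2$ works for every tame problem and requires only the knowledge of $L$. Computing $x^k$ then takes $O(k^22^k)$ steps and $O(k^42^k)$ evaluations of $f$, $g$, $\nabla f$ and $\mathrm{Prox}_g$. After $n$ evaluations, the last computed $x^k$ satisfies
$$F(x^k)-F(x^\infty)=O\Big(\big(n^{-1}\log^4n\big)^{2/(2\theta-1)}\Big)=o(1/n^2),$$
since $\theta<1$. For comparison, on a function equal to $|x|^p$ near $0$, with $p>2$, the rate of FB is $n^{-p/(p-2)}$. This is arbitrarily close to $1/n$.

3. For convex $f$ and $g$, Theorems 1 and 2 hold without tameness and with absolute constants. Indeed $\Psi$ is then the sum of the convex function $\varphi^*-\frac12\|\cdot\|^2$ and of the Moreau envelope of $g$. If $s^*$ minimizes $\Psi$ on the ball, (10) holds for every $c\ge\Psi(s^*)$ with $\Sigma=\{\Psi(s^*)\}$, $X(s)=s-s^*$ and $C=2$. These are the only levels used.

*Proof of Theorem 2.* Along a chain of nested calls the scale is divided each time by $2a\ge4$, and a quadratic term is added only at scales larger than $4$. The added curvatures $M^{-2}$ thus sum to at most $1/15$. Hence every pair that occurs belongs to
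$$\mathcal F^+=\Big\{\big(f+\tfrac\lambda2\|\cdot-z\|^2+r,\ g\big):(f,g)\in\mathcal F,\ 0\le\lambda\le\tfrac14,\ z\in\mathbb R^d,\ r\in\mathbb R\Big\}.$$
This is a tame family of admissible pairs, and it does not depend on $a$ or $M$. Let $m$ and $K$ be its constants in Theorem 1. We choose $a_0\ge2$ such that
$$a>624\,Km\log(1+a^2)\qquad\text{for all }a\ge a_0. \tag{14}$$

We prove (i)–(iii) for every call that occurs, including those with $M<1$, by induction from the innermost ones. We show at the same time that a call uses at most $\max\{1,4a^2M\}$ steps. Below, $f$ and $F$ refer to the current call.

*The case $M\le4$.* By (5), $\|w-x\|^2\le4\Delta$. Hence $\|\xi\|\le\frac32\|w-x\|\le3\sqrt\Delta$. Also $w-\nabla f(w)+\xi=S(x)$. This proves (i)–(iii).

*The case $M>4$: the number of steps, (i) and (iii).* Each inner call uses at most $2aM$ steps, so the total is at most $a(aM+1+2aM)\le4a^2M$.

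Put $\tilde F=\tilde f+g$. By (7) and the induction hypothesis, every recorded point $p$ satisfies
$$F(x)-\Delta\le F(p)\le\tilde F(p)\le\tilde F(x)=F(x). \tag{15}$$
Since $\tilde F(p)-F(p)=\|p-x\|^2/(2M^2)$, it follows that
$$\|p-x\|\le M\sqrt{2\Delta}. \tag{16}$$
Assertion (i) follows from (15) and the identity $\xi_i-\nabla f(w_i)=\tilde\xi_i-\nabla\tilde f(w_i)$.

By (15), no run and no inner call decreases $\tilde F$ by more than $\Delta$. By (16) and the induction hypothesis, the points in (iii) lie within $(\sqrt2M+M/a+2)\sqrt\Delta$ of $x$. This is at most $(2M+2)\sqrt\Delta$.

*The case $M>4$: proof of (ii).* By (16), $M\|\xi_i\|\le M\|\tilde\xi_i\|+\sqrt{2\Delta}$. It is therefore enough to find an index $i$ with $M\|\tilde\xi_i\|\le10\sqrt\Delta$. Suppose that there is none. Inequality (ii) for the inner calls gives, for every $i$,
$$\tilde F(z_i')-\tilde F(z_{i+1})\ge\frac{M^2\|\tilde\xi_i\|^2}{576\,a^2}>\frac{\Delta}{6a^2}. \tag{17}$$
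In particular $\Delta>0$.

By (8) and (16), the points $y_n$ of the $a$ runs lie in the ball of center $x$ and radius $R=5M\sqrt\Delta$. Theorem 1, applied to $(\tilde f,g)$ and this ball, provides one set $\Sigma$ which is valid for all these runs. With $c_i=\tilde F(z_i)$,
$$\operatorname{dist}(c_i,\Sigma)\le K\Big(c_i-\tilde F(z_i')+\frac{25\Delta}{a^2}\Big).$$
Put $\omega(c)=\operatorname{dist}(c,\Sigma)+\Delta/a^2$. Combining the last inequality with (17), we get
$$\omega(c_i)\le156\,K\,(c_i-c_{i+1}).$$

The interval $[c_{i+1},c_i]$ thus contains $[c_i-\omega(c_i)/(156K),\,c_i]$. On the latter $\omega\le2\omega(c_i)$, because $\omega$ is $1$-Lipschitz. Hence
$$\int_{c_{i+1}}^{c_i}\frac{dc}{\omega(c)}\ge\frac1{312K}.$$
We sum over $i$. Since $c_0-c_a\le\Delta$ by (15),
$$\frac a{312K}\le\int_{c_a}^{c_0}\frac{dc}{\omega(c)}\le\sum_{b\in\Sigma}\int_{c_a}^{c_0}\frac{dc}{|c-b|+\Delta/a^2}\le2m\log(1+a^2).$$
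This contradicts (14), and (ii) is proved. ∎

*Proof of Theorem 3.* The values $F(x^k)$ decrease to a finite limit $F_\infty$. Put $E_k=F(x^k)-F_\infty$. Let $\theta$, $\kappa$ and $\eta$ be given by (3) for a bounded set containing the $w^k$.

For large $k$, Theorem 2 gives $E_{k+1}\le F(w^k)-F_\infty\le E_k<\eta$, and therefore
$$\kappa^2E_{k+1}^{2\theta}\le\|\xi^k\|^2\le144\cdot4^{-k}E_k. \tag{18}$$
The first inequality is trivial when $E_{k+1}=0$.

Put $e_k=4^{k/(2\theta-1)}E_k$. Then (18) gives $e_{k+1}^{2\theta}\le C'e_k$ for a constant $C'$. As $2\theta>1$, the sequence $(e_k)$ is bounded, that is,
$$E_k=O\big(2^{-2k/(2\theta-1)}\big).$$

By Theorem 2(iii), the points $x^{k+1}$, $w^k$ and the iterates of the $k$-th call lie within
$$(2^{k+1}+2)\sqrt{E_k}=O\big(2^{-2k(1-\theta)/(2\theta-1)}\big)$$
of $x^k$. This bound decreases geometrically because $\theta<1$. All these points therefore converge to one limit $x^\infty$, at the rate stated in (13).

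By (18), $\xi^k\to0$. Hence $s^k=w^k-\nabla f(w^k)+\xi^k$ tends to $S(x^\infty)$. By Theorem 2(i), for every $z$,
$$g(w^k)+\tfrac12\|w^k-s^k\|^2\le g(z)+\tfrac12\|z-s^k\|^2.$$
Lower semicontinuity gives $x^\infty\in\mathrm{Prox}_g(S(x^\infty))$. The choice $z=x^\infty$ gives $\limsup g(w^k)\le g(x^\infty)$. Thus $F(w^k)\to F(x^\infty)$, and $F_\infty=F(x^\infty)$.

Finally, since $w^k\to x^\infty$, inequality (18) holds for large $k$ with any exponent $\theta\in(1/2,1)$ at $x^\infty$. Repeating the argument with that exponent proves (13). ∎

## 4 Examples

We describe nonconvex versions of the three imaging problems considered in [12]. In each case the data and a Lipschitz bound $L$ are the parameters of one semi-algebraic family. The threshold $a_0$ then depends only on the number $d$ of pixels. Below, $y^0$ is the observed image, $U$ is an orthogonal transform and $\lambda>0$.

**Inpainting.** For a mask $P$, let
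$$F(x)=\tfrac12\|Px-y^0\|^2+\lambda\|Ux\|_0,$$
where $\|\cdot\|_0$ counts the nonzero entries. The penalty is discontinuous, and its proximal map is a hard thresholding. Corollary 2(i) applies, and so does Theorem 3 when the iterates are bounded. The same holds if the penalty is replaced by a bound on the rank of the image.

**Deblurring.** For a kernel $h$, let
$$F(x)=\tfrac12\|h*x-y^0\|^2+\lambda\sum_i|(Ux)_i|^{1/2}.$$
The penalty is not Lipschitz. Since $F$ is coercive, Theorem 3 applies from every starting point. The constant of Corollary 2 does not depend on $h$, and in particular not on the conditioning of the blur.

**Denoising.** With $D_ix$ the discrete gradient at pixel $i$ and $\tau>0$, let
$$f(x)=\tfrac12\|x-y^0\|^2+\lambda\sum_i\frac{\|D_ix\|^2}{\tau+\|D_ix\|^2},$$
and let $g$ be the indicator function of $[0,1]^d$. Here the smooth part is the nonconvex one. Both Corollary 2(i) and Theorem 3 apply.

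These statements concern critical points, not global minimizers, and they are proved for the safeguarded method, not for the original FISTA. The threshold $a_0$ comes from a stratification and may grow very quickly with $d$. No numerical experiments were carried out. It would be useful to bound $a_0$ for specific penalties, and to know whether the nested calls are needed to obtain the squared rates.
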